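\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cS{{\mathcal S}}
\def\cQ{{\mathcal Q}}
\def\cV{{\mathcal V}}
\def\cP{{\mathcal P}}
\def\cK{{\mathcal K}}
\def\cU{{\mathcal U}}
\def\bx{{\mathbf x}}
\def\E{{\mathbb E}}

\title{A Short Proof of the Dynamic Programming Upper Bound on the Capacity of Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huleihel, Sabag, Permuter, Kashyap and Shamai bounded the capacity of a unifilar finite-state channel (FSC) by the optimal average reward of a dynamic program. Their program is built from a strictly positive test distribution on a $Q$-graph, assumed to be jointly indecomposable with the channel. We give a short, self-contained proof that consists of one entropy inequality and one covering argument. Neither step uses unifilarity or indecomposability. The bound therefore holds for every finite-alphabet FSC without feedback, every strictly positive graph-based test distribution, and every initial state. Joint indecomposability is used only to show that the value of the bound does not depend on the initial state. We also show that the separate formula given by those authors for input-driven FSCs is not an upper bound in general: it vanishes for a two-state channel of positive capacity. That formula is valid when the state evolves deterministically, and the general bound replaces it otherwise. As an example, we recover their bound of $\log_2(3/2)$ for the trapdoor channel without solving a Bellman equation.
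\end{abstract}

\begin{IEEEkeywords}
Channel capacity, duality, dynamic programming (DP), finite-state channels, $Q$-graphs.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
In a finite-state channel (FSC), the past affects the next output only through a state that ranges over a finite set. The capacity of an indecomposable FSC is a limit of $n$-letter mutual informations \cite{Gallager}, and this limit can rarely be evaluated. Upper bounds that can be evaluated are therefore of interest.

Huleihel, Sabag, Permuter, Kashyap and Shamai \cite{HSPKS} obtained such bounds from the dual capacity technique \cite{Topsoe}, with test distributions generated by the $Q$-graphs of \cite{SPP}. Their main result \cite[Theorems 3 and 4]{HSPKS} concerns a unifilar FSC and a strictly positive test distribution that are jointly indecomposable. It states that the normalized $n$-letter dual bound converges, that the limit bounds the capacity, and that the limit is the optimal average reward of a dynamic programming (DP) problem. For the trapdoor channel, this gives
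$$\mathsf{C}\le\log_2(3/2).$$

The proof in \cite{HSPKS} rests on five lemmas. It introduces best-case and worst-case initial states, proves that the worst-case sequence is superadditive, and applies Fekete's lemma. It then compares the two cases by adapting two of Gallager's arguments on indecomposable channels. Lastly, it exchanges the limit with the maximization over inputs.

In this paper, we start from the optimal average reward $\rho^*$, which is defined whether or not any limit exists. If $\lambda>\rho^*$, then from any reachable DP state, every input sequence has an initial block whose average reward is below $\lambda$. By compactness, these blocks can be taken to have bounded length. Every input sequence thus splits into short blocks of average reward below $\lambda$. This shows at once that the limit exists and that it equals $\rho^*$, with no superadditivity and no mixing estimate. An entropy inequality, valid for every FSC, connects the DP problem to capacity.

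A different formula is stated in \cite[Theorems 5 and 6]{HSPKS} for input-driven FSCs. We do not prove that capacity bound in its stated generality, because it is false. We give a counterexample and prove the bound for deterministic state evolution. Our general bound applies to all input-driven FSCs. The four examples in \cite{HSPKS} are unifilar, so this error does not affect them.

Section~\ref{sec:model} fixes the notation and the channel model. Section~\ref{sec:main} recalls the dual bound and $Q$-graphs, summarizes the results, and relates them to earlier work. The main statements are in Section~\ref{sec:DP}, the trapdoor channel is treated in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{Notation and Model Definition}\label{sec:model}
\subsection{Notation}
All alphabets are finite, and logarithms are to base $2$. We write $x^n=(x_1,\dots,x_n)$, while $\bx=(x_1,x_2,\dots)$ is an infinite sequence. Relative entropy is $D(\cdot\|\cdot)$ and binary entropy is $H_2(\cdot)$. The set of probability row vectors on $\cV$ is $\cP(\cV)$, and $\|\cdot\|$ is the $\ell_1$ norm. If a nonnegative matrix $A$ has all row sums equal to $c$, the triangle inequality gives
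\begin{equation}\label{eq:norm}
\|vA\|\le c\|v\|\quad\text{for every row vector } v.
\end{equation}

\subsection{FSCs}
An FSC has input, output and state alphabets $\cX$, $\cY$ and $\cS$, and a kernel $P(s',y|x,s)$. We denote the output marginal of the kernel by $W(y|x,s)$. There is no feedback, so for an initial state $s_0$, any input distribution and any $t\le n$,
\begin{equation}\label{eq:law}
P(s_t,y_t|x^n,s^{t-1},y^{t-1},s_0)=P(s_t,y_t|x_t,s_{t-1}).
\end{equation}
The channel is \emph{unifilar} if $s_t$ is a function of $(x_t,y_t,s_{t-1})$. It is \emph{input-driven} if $P(s',y|x,s)=P(s'|x,s)W(y|x,s)$.

The capacity $\mathsf{C}$ is the supremum of the rates at which codes exist with vanishing error probability from every initial state. By Fano's inequality, for each $s_0$,
\begin{equation}\label{eq:Fano}
\mathsf{C}\le\limsup_{n\to\infty}\frac1n\max_{P(x^n)}I(X^n;Y^n|S_0=s_0).
\end{equation}
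An FSC is \emph{indecomposable} if $P(s_n|x^n,s_0)-P(s_n|x^n,s_0')$ tends to zero, uniformly in all its arguments. In that case the right-hand side of \eqref{eq:Fano} is a limit and equals $\mathsf{C}$ \cite[Chs.~4.6 and 5.9]{Gallager}. We use this equality only in the counterexample.

\section{Main Result via the Dual Capacity Bound}\label{sec:main}
This section recalls the two ingredients of the bound and then describes our results.

\subsection{Dual capacity upper bound}
For a memoryless channel $W$ and any test distribution $R$ on $\cY$, the dual bound reads $\mathsf{C}\le\max_xD(W(\cdot|x)\|R)$. We need only the inequality behind it: for random variables $U,Y$ and any conditional distribution $R$,
\begin{equation}\label{eq:Gibbs}
H(Y|U)\le-\E\log R(Y|U).
\end{equation}
Indeed, the difference of the two sides is an average of relative entropies.

\subsection{The $Q$-graph}
A $Q$-graph is described by a finite node set $\cQ$ and a map $\phi:\cQ\times\cY\to\cQ$. Starting at a node $q_0$, the channel outputs drive the walk $Q_t=\phi(Q_{t-1},Y_t)$. A \emph{graph-based test distribution} assigns a distribution $R(\cdot|q)$ on $\cY$ to each node. We write $R\succ0$ if all its entries are positive.

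\begin{definition}[{\cite[Definition 2]{HSPKS}}]\label{def:joint}
An FSC and a graph-based test distribution are \emph{jointly indecomposable} if there is an $N$ with the following property. For each $x^N$, some pair $(s_N,q_N)$ satisfies $P(s_N,q_N|x^N,s_0,q_0)>0$ for all $(s_0,q_0)$.
\end{definition}

\subsection{Summary of main results}
Throughout, the test distribution is graph-based and $R\succ0$.
\begin{itemize}
\item Theorem~\ref{th:main} contains \cite[Theorems 3 and 4]{HSPKS} and extends them to all FSCs. Under joint indecomposability, it also recovers the independence of the bound from the initial state.
\item Theorem~\ref{th:input} shows that the input-driven expression of \cite[Theorems 5 and 6]{HSPKS} is an optimal average reward and that it bounds the capacity when the state evolution is deterministic. In general, it can be smaller than the capacity.
\item Theorem~\ref{th:trap} evaluates the trapdoor DP problem of \cite{HSPKS} by a symmetry argument.
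\end{itemize}

The reward function and the DP formulation below are those given in \cite{HSPKS} for unifilar channels. Versions for feedback capacity appear in \cite{HSAP,Tsur,Varshney}. There the inputs may depend on past outputs, which leads to a different optimization problem. Bounding an output entropy from below by conditioning on a hidden state is a standard step \cite[Sec.~4.5]{CT}; see \cite{HKM} for other FSC bounds that use state information.

The closest work on the DP side is the theory of the uniform value. The statement of our Lemma~\ref{lem:DP} is not new. For linear rewards it is due to Rosenberg, Solan and Vieille \cite{RSV}, and for continuous rewards it follows from a result of Renault \cite[Corollary 3.9]{Renault}. Renault's theorem is more general, and its proof develops two families of auxiliary values and constructs near-optimal plays. Cutting a trajectory into blocks of small average is a device found in \cite[Lemma 3.4]{Renault} and, earlier, in proofs of ergodic theorems \cite{KW}. Bounding such block lengths by compactness is also a standard device. Our contraction estimate for the initial state is Doeblin's \cite{Seneta}; it is used for related decision problems in \cite{CLSZ}.

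The simplification here comes from applying the covering argument directly to a sublevel set of $\rho^*$. No auxiliary values are then needed, and no near-optimal input sequence has to be constructed. We use no result of \cite{HSPKS} or of the DP literature in the proofs.

\section{Upper Bounds via DP}\label{sec:DP}
We first state a lemma on DP problems driven by stochastic matrices. We then apply it to general FSCs and to the input-driven formula.

\subsection{DP and the optimal average reward}\label{sec:DPgen}
Let $\cV$ be a finite set, and let $T_a$ be a stochastic matrix on $\cV$ for each action $a\in\cX$. In DP state $z\in\cP(\cV)$, the action $a$ earns a reward $g(z,a)$ and moves the state to $zT_a$. Put $T_{x^t}=T_{x_1}\cdots T_{x_t}$, the empty product being the identity. The total reward and the optimal average reward are
\begin{align}
J_n(z,\bx)&=\sum_{t=1}^n g(zT_{x^{t-1}},x_t),\label{eq:J}\\
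\rho^*(z)&=\sup_{\bx}\liminf_{n\to\infty}\frac1nJ_n(z,\bx).\label{eq:rho}
\end{align}
Since \eqref{eq:J} involves only $x^n$, we also write it as $J_n(z,x^n)$.

\begin{lemma}\label{lem:DP}
If $g$ is nonnegative and continuous in $z$, then for every $z_0\in\cP(\cV)$,
$$\lim_{n\to\infty}\frac1n\max_{x^n}J_n(z_0,x^n)=\rho^*(z_0).$$
\end{lemma}
Lemma~\ref{lem:DP} is proved in Appendix~\ref{app:DP}.

\subsection{A DP formulation for general FSCs}\label{sec:DPFSC}
Fix an FSC and a graph-based test distribution $R\succ0$. Take $\cV=\cS\times\cQ$ and define
\begin{align}
T_a\big((s,q),(s',q')\big)&=\sum_{y:\,\phi(q,y)=q'}P(s',y|a,s),\label{eq:T}\\
r(a,s,q)&=D\big(W(\cdot|a,s)\,\big\|\,R(\cdot|q)\big),\nonumber\\
g(z,a)&=\sum_{s,q}z(s,q)\,r(a,s,q).\label{eq:g}
\end{align}
Let $z_0$ be the point mass at $(s_0,q_0)$. By \eqref{eq:law}, given $X^n=x^n$, the pairs $(S_t,Q_t)$ form a Markov chain whose $t$th transition matrix is $T_{x_t}$. Hence
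\begin{equation}\label{eq:z}
z_t\triangleq z_0T_{x^t}\ \text{ is the law of }(S_t,Q_t)\text{ given }X^n=x^n
\end{equation}
for all $t\le n$. This is the DP state used in \cite{HSPKS}.

\begin{theorem}\label{th:main}
For any FSC, any graph-based test distribution $R\succ0$ and any $(s_0,q_0)$, the limit below exists, and
\begin{align}
\mathsf{C}&\le\lim_{n\to\infty}\max_{x^n}\frac1n\sum_{t=1}^n\sum_{s,q}z_{t-1}(s,q)\nonumber\\
&\qquad\qquad\qquad\times D\big(W(\cdot|x_t,s)\,\big\|\,R(\cdot|q)\big)\nonumber\\
&=\rho^*(z_0).\label{eq:main}
\end{align}
If the FSC and the test distribution are jointly indecomposable, this value is the same for all $(s_0,q_0)$.
\end{theorem}
Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}.

\begin{remark}
For a unifilar FSC, $P(y^n|x^n,s_0)=\prod_tW(y_t|x_t,s_{t-1})$. The sum $J_n(z_0,x^n)$ is then the relative entropy between this law and $\prod_tR(y_t|q_{t-1})$, so \eqref{eq:main} is exactly the limit of the $n$-letter dual bounds.
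\end{remark}

\begin{remark}
The condition $R\succ0$ serves only to make $r$ finite. As in \cite[Remark 1]{HSPKS}, zeros can be allowed. Let $\cV\subseteq\cS\times\cQ$ be a set of pairs that no transition leaves and on which $r$ is finite for every input. The same proof then gives Theorem~\ref{th:main} for initial pairs in $\cV$.
\end{remark}

\subsection{The formula for input-driven FSCs}
Let $\gamma$ and $\beta$ be the marginals of $z$ on $\cS$ and $\cQ$. For input-driven FSCs, \cite{HSPKS} replaces \eqref{eq:g} by
$$\tilde g(z,a)=\sum_q\beta(q)\,D\Big(\sum_s\gamma(s)W(\cdot|a,s)\,\Big\|\,R(\cdot|q)\Big).$$
Define $\tilde J_n$ and $\tilde\rho^*$ by \eqref{eq:J} and \eqref{eq:rho}, with this reward and the matrices \eqref{eq:T}. Under joint indecomposability, \cite[Theorems 5 and 6]{HSPKS} assert the equality in item 1 below, together with $\mathsf{C}\le\tilde\rho^*(z_0)$.

\begin{theorem}\label{th:input}
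Consider an input-driven FSC, a graph-based test distribution $R\succ0$ and an initial pair $(s_0,q_0)$.
\begin{enumerate}
\item We have $\lim_n\frac1n\max_{x^n}\tilde J_n(z_0,x^n)=\tilde\rho^*(z_0)$.
\item If $s_t$ is a function of $(x_t,s_{t-1})$, then $\mathsf{C}\le\tilde\rho^*(z_0)$.
\item There is a jointly indecomposable example with two channel states in which $\tilde\rho^*(z_0)=0<\mathsf{C}$.
\end{enumerate}
\end{theorem}
Theorem~\ref{th:input} is proved in Appendix~\ref{app:input}. The step that fails in \cite[Appendix B]{HSPKS} is the replacement of $P(s_{t-1}|x^{t-1},y^{t-1},s_0)$ by $P(s_{t-1}|x^{t-1},s_0)$. The outputs of an input-driven channel do not influence its state, but they can reveal information about it. The later feedback bound in \cite{HSAP} does condition on the outputs.

\section{Example: The Trapdoor Channel}\label{sec:example}
The trapdoor channel has binary inputs, outputs and states. At time $t$, a fresh fair coin determines which of $x_t$ and $S_{t-1}$ becomes the output $Y_t$; the other becomes $S_t$. We use the test distribution found in \cite{HSPKS}, namely $\cQ=\{0,1\}$, $\phi(q,y)=y$ and $R(q|q)=2/3$.

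\begin{theorem}\label{th:trap}
For this channel and test distribution, every $(s_0,q_0)$ and every $x^n$,
$$\big|J_n(z_0,x^n)-n\log(3/2)\big|\le1.$$
Consequently, $\mathsf{C}\le\rho^*(z_0)=\log(3/2)$.
\end{theorem}
The capacity bound is \cite[Theorem 7]{HSPKS}, where it is obtained from a Bellman equation. The proof in Appendix~\ref{app:trap} uses instead the symmetry between the output and the new state.

\section{Conclusions}\label{sec:concl}
For strictly positive graph-based test distributions, the DP upper bound of \cite{HSPKS} follows from an entropy inequality and a finite subcover. The formula given there for unifilar channels holds for every finite-alphabet FSC without feedback, and joint indecomposability is needed in the proof only to remove the dependence on the initial state. For input-driven channels with random state evolution, this formula should be used in place of the one based on the two marginals.

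\appendices
\section{The Optimal Average Reward --- Proof of Lemma~\ref{lem:DP}}\label{app:DP}
\begin{proof}
By \eqref{eq:rho}, $\rho^*(z_0)\le\liminf_n\frac1n\max_{x^n}J_n(z_0,x^n)$. For the other direction, let
$$\cK=\{z\in\cP(\cV):\rho^*(z)\le\rho^*(z_0)\}.$$
No trajectory leaves $\cK$. Indeed, from $z$ one may play $a$ and then continue as from $zT_a$, so $\rho^*(zT_a)\le\rho^*(z)$. The set $\cK$ is also closed. To see this, let $\omega$ be a nondecreasing modulus of continuity common to the functions $g(\cdot,a)$. By \eqref{eq:norm},
$$|J_n(z,\bx)-J_n(z',\bx)|\le n\,\omega(\|z-z'\|),$$
so $\rho^*$ is continuous. Thus $\cK\times\cX^{\mathbb N}$ is compact in the product topology.

Fix $\lambda>\rho^*(z_0)$. By \eqref{eq:rho}, the open sets
$$\cU_m=\{(z,\bx):J_m(z,\bx)<m\lambda\},\qquad m\ge1,$$
cover $\cK\times\cX^{\mathbb N}$. Hence so do $\cU_1,\dots,\cU_M$, for some $M$. In words, from any state in $\cK$, any action sequence begins with a block of length at most $M$ whose average reward is below $\lambda$.

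Start at $z_0$ with any $\bx$ and remove such blocks one after another; this is possible because the state stays in $\cK$. Stop as soon as their total length $n'$ is at least $n$. Since $g\ge0$ and $n'\le n+M$,
$$J_n(z_0,\bx)\le J_{n'}(z_0,\bx)<(n+M)\lambda.$$
Therefore $\limsup_n\frac1n\max_{x^n}J_n(z_0,x^n)\le\lambda$. Let $\lambda$ decrease to $\rho^*(z_0)$.
\end{proof}

\section{The Upper Bound --- Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Proof of \eqref{eq:main}}
Fix $(s_0,q_0)$ and any distribution of $X^n$. By \eqref{eq:law}, the law of $Y_t$ given $(X^n,Y^{t-1},S_{t-1})$ is $W(\cdot|X_t,S_{t-1})$. As conditioning reduces entropy,
$$H(Y_t|X^n,Y^{t-1})\ge-\E\log W(Y_t|X_t,S_{t-1}).$$
Since $Q_{t-1}$ is a function of $Y^{t-1}$, \eqref{eq:Gibbs} gives
$$H(Y_t|Y^{t-1})\le-\E\log R(Y_t|Q_{t-1}).$$
Subtracting and summing over $t$, we obtain
\begin{align*}
I(X^n;Y^n|S_0=s_0)&\le\sum_{t=1}^n\E\log\frac{W(Y_t|X_t,S_{t-1})}{R(Y_t|Q_{t-1})}\\
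&\stackrel{(a)}=\sum_{t=1}^n\E\,r(X_t,S_{t-1},Q_{t-1})\\
&\stackrel{(b)}=\E\,J_n(z_0,X^n)\\
&\le\max_{x^n}J_n(z_0,x^n),
\end{align*}
where $(a)$ averages over $Y_t$ given $(X^n,Y^{t-1},S_{t-1})$, and $(b)$ uses \eqref{eq:z}. The reward \eqref{eq:g} is nonnegative and linear in $z$. Dividing by $n$ and applying \eqref{eq:Fano} and Lemma~\ref{lem:DP} proves \eqref{eq:main}.\hfill$\square$

\subsection{Independence of the initial state}
By Definition~\ref{def:joint}, there is a $\delta\in(0,1)$ such that each of the finitely many matrices $T_{x^N}$ has a column with all entries at least $\delta$. Subtract $\delta$ from that column. The resulting matrix is nonnegative with row sums $1-\delta$, and it acts as $T_{x^N}$ does on vectors whose entries sum to zero. Applying \eqref{eq:norm} to successive blocks of $N$ inputs gives
$$\|(z-z')T_{x^t}\|\le2(1-\delta)^{\lfloor t/N\rfloor}$$
for all $z,z'\in\cP(\cV)$. With $G=\max r$, summation over $t$ yields
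$$|J_n(z,\bx)-J_n(z',\bx)|\le2GN/\delta$$
for all $n$ and $\bx$. Hence $\rho^*(z)=\rho^*(z')$.\hfill$\square$

\section{Input-Driven FSCs --- Proof of Theorem~\ref{th:input}}\label{app:input}
\begin{proof}
1) The reward $\tilde g$ is nonnegative, and it is continuous because $R\succ0$. Apply Lemma~\ref{lem:DP}.

2) Here the $\cS$-marginal of every $z_t$ is a point mass, so $\tilde g(z_t,a)=g(z_t,a)$. Apply Theorem~\ref{th:main}.

3) We use a Gilbert--Elliott channel, for which memory is known to increase capacity \cite{MBD}. Let $\cX=\cY=\cS=\{0,1\}$ and
$$Y_t=X_t\oplus S_{t-1},\qquad S_t=S_{t-1}\oplus B_t,$$
where the $B_t$ are i.i.d.\ Bernoulli$(1/4)$ and independent of the inputs. This FSC is input-driven. Take a $Q$-graph with one node and $R$ uniform. Each $T_a$ is strictly positive, so joint indecomposability holds with $N=1$.

For all inputs and both initial states,
$$\big|\Pr[S_t=1]-\tfrac12\big|=2^{-t-1}.$$
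Thus the channel is indecomposable, and
$$\tilde g(z_t,a)=1-H_2(\Pr[S_t=1])\longrightarrow0,$$
which gives $\tilde\rho^*(z_0)=0$. On the other hand, uniform $X^n$ makes $Y^n$ uniform, and given $(X^n,s_0)$, the output $Y^n$ is a one-to-one function of $B^{n-1}$. Therefore
$$I(X^n;Y^n|S_0=s_0)=n-(n-1)H_2(1/4),$$
and $\mathsf{C}\ge1-H_2(1/4)>0$.
\end{proof}

\section{Trapdoor Channel --- Proof of Theorem~\ref{th:trap}}\label{app:trap}
\begin{proof}
Fix the inputs, set $Y_0=q_0$, and put
$$p_t=\Pr[S_{t-1}\ne x_t],\qquad c_t=\Pr[Y_t\ne Y_{t-1}].$$
The entropy of $W(\cdot|x,s)$ is $\mathbf 1\{x\ne s\}$, and $-\log R(y|q)=\log(3/2)+\mathbf 1\{y\ne q\}$. The reward at time $t$ is therefore $\log(3/2)+c_t-p_t$.

The pair $(Y_t,S_t)$ is a uniformly random ordering of $(x_t,S_{t-1})$. Hence $\Pr[Y_t\ne S_t]=p_t$, and $Y_t$ has the same law as $S_t$. Conditioning on the next coin, we get
\begin{align*}
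c_{t+1}&=\tfrac12\Pr[Y_t\ne S_t]+\tfrac12\Pr[Y_t\ne x_{t+1}]\\
&=\tfrac12(p_t+p_{t+1}).
\end{align*}
The sum of the rewards now telescopes:
$$J_n(z_0,x^n)-n\log(3/2)=c_1-\tfrac12(p_1+p_n)\in[-1,1].$$
The capacity bound follows from Theorem~\ref{th:main}.
\end{proof}

\end{document}
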